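\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\pf}[1]{\vspace{4mm}\noindent\textbf{#1}.}

\begin{document}

\title{\Large\bf Column Augmented Saturated Three-Level Designs\\ and the Covering Radius of Simplex Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Abstract}:
A column augmented design adds runs and factors to an experiment that has already been carried out. Yang, Zhou and Zhang gave a lower bound for its wrap-around $L_2$-discrepancy (WD). We study how far this bound can be raised when the initial design is a three-level uniform design with $n=3^k$ runs and $(n-1)/2$ factors. The gap is measured by the logarithm, to base $27/23$, of the ratio of the optimum to the bound, after the part of the WD that the follow-up cannot influence is removed from both. Suppose that $r$ factors and at most $n$ runs are added. For the regular initial design, the gap is at least $n^{1/3}/3-r/2-O(\log n)$. For every uniform initial design, it is at least $n^{1/4}/3-r/2-O(\log n)$ once $(1/4+\varepsilon)n$ runs are added. Constructions from elliptic quadratic forms match these leading terms when $3\mid k$ and $4\mid k$, respectively, under size and divisibility conditions on the follow-up. The same method shows that, for each fixed prime power $q\ge3$, the $q$-ary simplex code of dimension $k$ has covering radius $q^{k-1}-\Theta(q^{k/3})$, and that this radius is $q^{k-1}-(1+o(1))q^{k/3-1}$ when $3\mid k$.

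\section{Introduction}\label{sec intro}

When runs are expensive, the first stage of an experiment is often a saturated orthogonal array, which examines as many factors as the run size permits. A second stage may then bring in more runs, together with factors that were held fixed at first. Yang, Zhou and Zhang \cite{YZZ19} called the combined plan a column augmented design and assessed it by the wrap-around $L_2$-discrepancy (WD) of Hickernell \cite{H98}. Their procedure takes any uniform design as the first stage and searches for the best follow-up. Their benchmark is a lower bound that depends on the initial design only through its size and its WD-value. Related bounds were given in \cite{YZZ17} for augmented designs and in \cite{OQC15} for three-level foldovers.

For a saturated two-level orthogonal array, the ordinary foldover comes within a constant factor of this benchmark, even if one looks only at the part of the WD that the follow-up can influence. We show that three-level arrays behave differently. Let the initial design be a uniform design with $n=3^k$ runs and $(n-1)/2$ factors, and suppose for the moment that no factor is added. The factor by which that part of the bound can be raised is as follows.

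\begin{enumerate}
\item For the regular initial design and $n$ added runs, it is $\exp(\Theta(n^{1/3}))$. The lower estimate holds for any number of added runs up to $n$.
\item For the best uniform initial design and $n$ added runs, it is $\exp(\Theta(n^{1/4}))$. The lower estimate holds whenever between $(1/4+\varepsilon)n$ and $n$ runs are added.
\item For a suitable uniform initial design and $n/9$ added runs, it is less than $2$.
\end{enumerate}

\noindent We find the leading constant in the first exponent when $3\mid k$, and in the second when $4\mid k$, together with the effect of added factors. All these initial designs have the same WD-value. Thus first stages that are equally uniform can differ greatly in how well they can be augmented.

The first case is a question about the covering radius of the simplex code. For the binary simplex code this radius is classical; see \cite{CHLL97}. For $q\ge3$, we know of no earlier determination of the order of its second term. Bounds for the covering radius of orthogonal arrays were given by Fazekas and Levenshtein \cite{FL95}; see \cite{BOS26} for recent work. At strength two they give only a bounded second term. We show that the second term has order $q^{k/3}$, and we find its constant when $3\mid k$.

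The closest work concerns codes just outside the Plotkin range. Balla \cite{B24} proved that a $q$-ary code of length $m$ and distance $(1-1/q)m-o(m^{1/3})$ has at most $(2+o(1))(q-1)m$ words. His Theorem 1, applied to the span of the simplex code and one more word, gives our cube-root lower bound with a smaller constant, namely $2/9$ instead of $1$ for $q=3$. It does not give the fourth-root bound. Codes showing that his exponent $1/3$ is best possible are due to Sidel'nikov \cite{S71} for $q=2$ and to Lin and Niu \cite{LN26}, who used ovoid codes, for all prime powers. Our first construction also rests on an ovoid, but it has to contain the simplex code of the same length. Three other ideas are borrowed. Multiplying positive definite functions is the device behind the Krein conditions, as used for covers of complete graphs in \cite{GH92}. Quadratic columns in orthogonal arrays go back to Addelman and Kempthorne \cite{AK61}. Regular simplices linked through a block design are studied in \cite{K19}.

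Section \ref{sec wd} states the results for the WD, and Section \ref{sec cover} states the result for the covering radius. Section \ref{sec algorithm} gives the constructions and two examples. Section \ref{sec conclusions} discusses what remains open. The proofs are in Appendix A.

\section{WD criterion for column augmented saturated designs}\label{sec wd}

A design is U-type if each column takes its levels equally often. Let $\cu(n;3^m)$ be the set of U-type designs with $n$ runs and $m$ factors at levels $0,1,2$. A uniform design is a member of this set with the smallest WD. For a three-level design with $N$ runs and $M$ factors, the squared WD-value is
\begin{equation}\label{WD}
\WD=-\left(\frac43\right)^{M}+\frac1{N^2}\left(\frac{23}{18}\right)^{M}\sum_{i,i'=1}^{N}\theta^{\lambda_{ii'}},\qquad \theta=\frac{27}{23},
\end{equation}
where the coincidence number $\lambda_{ii'}$ counts the columns in which runs $i$ and $i'$ agree.

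In this section $n=3^k$, $m=(n-1)/2$, and $\bd_0$ is a uniform design in $\cu(n;3^m)$. We consider the column augmented designs for which the bound of \cite{YZZ19} is derived. They have the form
\[
D=\begin{pmatrix}\bd_0&\mathbf{0}_{n\times r}\\ \bd_1&\bd_2\end{pmatrix},
\]
where $\bd_1\in\cu(n_1;3^m)$, $3\le n_1\le n$, and each of the $r\ge0$ columns of $\bd_2$ takes the levels $1$ and $2$ exactly $n_1/2$ times each. So $n_1$ is always a multiple of $3$, and it is assumed to be even when $r>0$.

Let $S(D)$ be the sum of $\theta^{\lambda_{ii'}}$ over the ordered pairs $i\ne i'$ that involve a follow-up run. Let $\lambda_{\max}(D)$ be the largest $\lambda_{ii'}$ among these pairs. By (\ref{WD}),
\[
\WD(D)=W_0+\frac{(23/18)^{m+r}}{(n+n_1)^2}\,S(D),
\]
where $W_0$ does not depend on $\bd_1$ or $\bd_2$. The lower bound $LBW_3$ in Theorem 1 of \cite{YZZ19} replaces $S(D)$ by its Jensen bound
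\begin{equation}\label{L}
L=n_1(n_1-1)\theta^{\varphi}+2nn_1\theta^{m/3},\qquad
\varphi=\frac m3+\frac r2-\frac{2(n-1)+3r}{6(n_1-1)}.
\end{equation}

\begin{definition}
The \emph{gap} of $D$ is
\[
\Gamma(D)=\log_\theta\frac{\WD(D)-W_0}{LBW_3-W_0}=\log_\theta\frac{S(D)}{L}\ \ge0.
\]
For given $n_1$ and $r$, its minimum over $\bd_1$ and $\bd_2$ is denoted by $\Gamma^*(\bd_0)$.
\end{definition}

Thus $\theta^{\Gamma^*(\bd_0)}$ is exactly the factor by which $L$ can be raised. The refined bound in Theorem 3 of \cite{YZZ19} replaces $L$ by a number between $L$ and $\theta L$, so using it would change the gap by at most $1$.

\begin{proposition}\label{prop basic}
(1) The uniform designs in $\cu(n;3^m)$ are exactly the orthogonal arrays of strength two.

(2) Every $D$ satisfies $\Gamma(D)\ge\lambda_{\max}(D)-m/3-r/2-\log_\theta(3n^2)$. If $r\le n$, then also $\Gamma(D)\le\lambda_{\max}(D)-m/3-r/2+\log_\theta(3n^2)+2n/n_1$.
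\end{proposition}

We write $x_+=\max(x,0)$. The implied constants in Theorems \ref{th regular} and \ref{th any} are absolute.

\subsection{Augmenting the regular initial design}

The regular saturated design $\bR_k$ has one column for each pair $\pm v$ of nonzero vectors in $\F_3^k$, with a fixed representative $v$. It has one run for each linear form $\ell$ on $\F_3^k$, and its entries are $\ell(v)$.

\begin{theorem}\label{th regular}
(1) For all $n_1$ and $r$,
\[
\Gamma^*(\bR_k)\ge\frac{(n-1)^{1/3}}3-\frac r2-\log_\theta(3n^2).
\]

(2) Let $k\ge10$ and $j=\lceil k/3\rceil$. If $n_1\ge n^{5/6}$ is a multiple of $9^j$ and $r\le n^{1/3}$, then $\Gamma^*(\bR_k)\le(3^{j-1}-r/2)_++O(n^{2/9})$. If in addition $3\mid k$, then
\[
\Gamma^*(\bR_k)=\left(\frac{n^{1/3}}3-\frac r2\right)_++O(n^{2/9}).
\]
\end{theorem}

The added factors reduce the gap because they create coincidences within the follow-up and none between the two stages. This lowers the relative weight of the pairs that cause the gap. In the last formula, the leading term vanishes at $r=\frac23n^{1/3}$.

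\subsection{Augmenting an arbitrary uniform initial design}

The next lower bound holds for every uniform design that could be chosen in the first stage. The uniform designs $\bA_{k,j}$ are defined in Section \ref{sec algorithm}.

\begin{theorem}\label{th any}
(1) Let $\varepsilon>0$, let $n$ be large enough in terms of $\varepsilon$, and let $n_1\ge(1/4+\varepsilon)n$. Then, for every uniform design $\bd_0\in\cu(n;3^m)$ and every $r$,
\[
\Gamma^*(\bd_0)\ge\frac{n^{1/4}}3-\frac r2-1-\log_\theta(3n^2).
\]

(2) Let $k\ge13$ and $j=\lceil k/4\rceil$. If $n_1\ge n^{5/6}$ is a multiple of $9^j$ and $r\le n^{1/4}$, then $\Gamma^*(\bA_{k,j})\le(3^{j-1}-r/2)_++O(n^{1/6})$. If in addition $4\mid k$ and the assumptions of (1) hold, then
\[
\min_{\bd_0\ \mathrm{uniform}}\Gamma^*(\bd_0)=\left(\frac{n^{1/4}}3-\frac r2\right)_++O(n^{1/6}).
\]
\end{theorem}

Some lower limit on $n_1/n$ is necessary in part (1).

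\begin{proposition}\label{prop ninth}
If $k\ge3$, $n_1=n/9$ and $r=0$, then $\Gamma^*(\bA_{k,1})\le4$.
\end{proposition}

Since $\theta^4<2$, no bound that sees $\bd_0$ only through its size and WD-value can double $L$ for these parameters. For $\bR_k$ and the same parameters, Theorem \ref{th regular} raises $L$ by a factor of at least $\theta^{(1/3-o(1))n^{1/3}}$.

\section{Covering radius criterion for the regular design}\label{sec cover}

The covering radius of a design is the largest possible Hamming distance from a new run to its nearest old run. We treat it for any prime power $q$. In this section $n=q^k$ and $m=(n-1)/(q-1)$. The simplex code consists of the linear forms on $\F_q^k$, evaluated at one nonzero vector from each of the $m$ one-dimensional subspaces. For $q=3$ it is $\bR_k$. Denote its covering radius by $\rho_q(k)$.

\begin{theorem}\label{th cover}
Let $q\ge3$ be a prime power, $k\ge1$ and $j=\lceil k/3\rceil$. Then $\rho_q(k)=(n-1-s)/q$, where
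\[
(n-1)^{1/3}\le s\le q^{j}+3q^{\lceil2j/3\rceil}.
\]
Hence, for fixed $q$ and $k\to\infty$, we have $\rho_q(k)=q^{k-1}-\Theta(q^{k/3})$, and
\[
\rho_q(k)=q^{k-1}-q^{k/3-1}+O(q^{2k/9})\qquad\text{when }3\mid k.
\]
\end{theorem}

The assumption $q\ge3$ is needed, because $\rho_2(k)=2^{k-1}-1$. The lower bound on $s$ also fails for general saturated arrays. The proof of Proposition \ref{prop ninth} shows that $\bA_{k,1}$ has covering radius at least $3^{k-1}-4$.

\section{Construction algorithm and illustrative examples}\label{sec algorithm}

We return to $q=3$. For runs $x,y$ on the same $M$ columns, with $\lambda(x,y)$ coincidences, put
\[
t(x,y)=3\lambda(x,y)-M.
\]
This quantity is additive over disjoint sets of columns. The follow-up is built separately on a large set of \emph{main} columns and a small set of \emph{base} columns. We write $t'$ for the value of $t$ on the main columns.

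\begin{definition}\label{def frame}
Let $2j<k\le4j$. Suppose that $\bd_0$ has $(9^j-1)/2$ base columns, on which each of its runs is a run of $\bR_{2j}$. A \emph{$j$-frame} for $\bd_0$ is a list of $n$ runs on the main columns, divided into $9^j$ U-type groups of size $G=3^{k-2j}$, such that
\begin{itemize}
\item $t'=-9^j$ for two runs in the same group;
\item $t'=0$ for two runs in different groups;
\item $t'\le3^j$ between a run of the list and a run of $\bd_0$.
\end{itemize}
\end{definition}

The second family of initial designs is defined as follows. Let $j\ge1$, $2j<k$, $U=\F_3^{2j}$, $A=\F_3^{k-2j}$, and
\[
F(u)=u_1^2+u_2^2+u_3u_4+\dots+u_{2j-1}u_{2j}.
\]
Let $\Lambda$ contain one member of each pair $\pm\ell$ of nonzero linear forms on $A$. The runs of $\bA_{k,j}$ are indexed by $(u,a)\in U\times A$. Its main columns are the functions
\begin{equation}\label{columns}
\ell(a)+F(u-w),\qquad \ell\in\Lambda,\ w\in U.
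\end{equation}
Its base columns are the nonzero linear forms in $u$, one from each pair of opposite forms. There are $(3^k-1)/2$ columns in all.

\begin{proposition}\label{prop frames}
Let $j\ge1$ and $2j<k$.

(1) If $k\le3j$, then $\bR_k$ has a $j$-frame.

(2) The design $\bA_{k,j}$ is uniform. If $k\le4j$, then it has a $j$-frame.
\end{proposition}

Both frames are given explicitly in the proof. Put $e=\lceil2j/3\rceil$ and $E=3^{e+1}$. Lemma \ref{lem ovoid} in Appendix A supplies runs $f_\mu$ on the base columns, indexed by $\mu\in\F_{3^e}$. They satisfy $f_\mu-f_{\mu'}=f_{\mu-\mu'}$, and $t(f_\mu,\ell)\le E$ for every $\mu\ne0$ and every run $\ell$ of $\bR_{2j}$.

\vspace{2mm}
\noindent\rule{\textwidth}{0.4mm}\\
{\bf Algorithm 1}\quad Construction of a follow-up from a $j$-frame\\
\rule{\textwidth}{0.4mm}
\begin{enumerate}
\item \textbf{Input:} $\bd_0$ with a $j$-frame, $n_1=9^jh$ with $1\le h\le G$, and $r$.
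\item Use the ternary expansion of $h$ to write $h=h_1+\dots+h_b$, where each $h_\nu$ is a power of $3$ and no power occurs more than twice. Choose distinct nonzero $\mu_1,\dots,\mu_b\in\F_{3^e}$.
\item For each $\nu$, list the $9^j$ runs $f_{\mu_\nu}+\ell$, $\ell\in\bR_{2j}$, repeating each one $h_\nu$ times consecutively. Cut the list into consecutive segments of length $G$.
\item Place each segment beside a different group of the frame. The resulting $n_1$ runs form $\bd_1$.
\item If $r>0$, draw the balanced columns of $\bd_2$ independently and uniformly. Repeat until any two of its rows have at most $r/2+\sqrt{r\ln n}$ coincidences.
\item \textbf{Output:} the design $D$.
\end{enumerate}
\noindent\rule{\textwidth}{0.4mm}

\begin{proposition}\label{prop algorithm}
If $j\ge4$ or $n_1=n$, then Algorithm 1 can be carried out and $\bd_1$ is U-type. Two runs of $\bd_1$ have $t\le E$. A run of $\bd_1$ and a run of $\bd_0$ have $t\le3^j+E$.
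\end{proposition}

\begin{example}
\emph{The design $\bA_{4,1}$ has $81$ runs, $36$ main columns and $4$ base columns. On the main columns, the nine follow-up runs used for Proposition \ref{prop ninth} consist of nine copies of $\bR_2$ placed side by side. On these columns, each follow-up run has $4$ coincidences with nine of the initial runs and $13$ with the other $72$. The mean is $12$. Strength two fixes the variance of the coincidence numbers, and here most of that variance comes from a few distant runs.}
\end{example}

\begin{example}
\emph{Let $k=12$, $n_1=n$ and $r=0$, so that $m/3=88573\frac13$. By Theorem \ref{th cover}, every follow-up of $\bR_{12}$ has $\lambda_{\max}\ge88601$. Algorithm 1, applied to the equally uniform design $\bA_{12,3}$, gives $\lambda_{\max}\le88591$.}
\end{example}

\begin{remark}
For $j=\lceil k/4\rceil$, $n_1=n$ and $r=0$, the runs of $\bA_{k,j}$ and its follow-up form a ternary code of length $m$ with $4m+2$ words and distance at least $2m/3-O(m^{1/4})$. This meets the upper bound $(4+o(1))m$ of \cite{B24}, where the best lower bound given is $3m$.
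\end{remark}

\section{Conclusion and discussion}\label{sec conclusions}

For saturated three-level uniform initial designs, $n$ added runs and no added factors, the gap of the bound in \cite{YZZ19} has order $n^{1/3}$ for the regular design and order $n^{1/4}$ for the best choice. The results are asymptotic, and they concern the part of the WD that the follow-up can change. The constant $W_0$ is exponentially larger than this part for our designs. Hence the efficiency $LBW_3/\WD(D)$ tends to $1$ in both cases and does not reveal the difference.

Two questions remain. We have not found the leading constant in Theorems \ref{th regular} and \ref{th cover} when $3\nmid k$, or in Theorem \ref{th any} when $4\nmid k$. Also, for $r=0$, the largest limiting ratio $n_1/n$ that allows a bounded gap lies between $1/9$ and $1/4$, and we do not know its value.

\section*{Appendix A}

Let $\omega=\exp(2\pi\sqrt{-1}/3)$. For a three-level run $x$, put $\Phi(x)=\sqrt2(\omega^{x_1},\dots,\omega^{x_m})$, regarded as a vector in $\mathbb{R}^{2m}$. Then $t(x,y)=\langle\Phi(x),\Phi(y)\rangle$. A design is U-type if and only if the vectors of its runs sum to zero. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

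\pf{Proof of Proposition \ref{prop basic}}
(1) Let $a_1,\dots,a_n$ be the runs of a design in $\cu(n;3^m)$. Since $\sum_i\Phi(a_i)=0$ and $t(a_i,a_i)=n-1$, the mean of $t(a_i,a_{i'})$ over $i\ne i'$ is $-1$. All these values equal $-1$ for $\bR_k$. By (\ref{WD}) and strict convexity, a design is uniform exactly when all of them equal $-1$.

Let $H$ be the $n\times n$ matrix with rows $(1,\Phi(a_i))$. The condition says that $HH^T=nI$, which is equivalent to $H^TH=nI$. The functions $1$, $\sqrt2\,\mathrm{Re}\,\omega^x$ and $\sqrt2\,\mathrm{Im}\,\omega^x$ form an orthonormal basis for the uniform measure on the three levels. Hence $H^TH=nI$ is equivalent to strength two. It also gives, for any runs $x$ and $y$,
\begin{equation}\label{moments}
\sum_{i=1}^n t(x,a_i)=0,\qquad \sum_{i=1}^n t(x,a_i)\,t(y,a_i)=n\,t(x,y).
\end{equation}

(2) We have $\theta^{\lambda_{\max}}\le S(D)\le3n^2\theta^{\lambda_{\max}}$ and $\theta^\varphi\le L\le3n^2\theta^{m/3+r/2}$. If $r\le n$, then $\varphi\ge m/3+r/2-2n/n_1$ by (\ref{L}). Both inequalities follow. \hfill$\Box$

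\vspace{4mm}
The next lemma and the proof of Theorem \ref{th cover} are for general $q$. Let $V$ be a vector space of size $n$ over $\F_q$, let $m=(n-1)/(q-1)$, and let $\chi$ be a nontrivial additive character of $\F_q$. A word of length $m$ extends uniquely to a function $f:V\to\F_q$ that is \emph{homogeneous}, meaning that $f(cv)=cf(v)$ for all $c\in\F_q$. For two words $f,f'$ with $\lambda$ coincidences, summing over each one-dimensional subspace gives
\begin{equation}\label{charsum}
t(f,f'):=q\lambda-m=\sum_{v\ne0}\chi(f(v)-f'(v)).
\end{equation}
Their Hamming distance is $(n-1-t(f,f'))/q$.

We also use an averaging identity. If $\ell$ is a linear form on a subspace $W\subseteq V$ and $\xi:V\to\mathbb{C}$, then
\begin{equation}\label{average}
\sum_{v\in W}\xi(v)\chi(-\ell(v))=\underset{\tilde\ell}{\mathrm{mean}}\ \sum_{v\in V}\xi(v)\chi(-\tilde\ell(v)),
\end{equation}
where $\tilde\ell$ ranges over the linear extensions of $\ell$ to $V$. This holds because $\tilde\ell(v)$ is equidistributed when $v\notin W$. In particular, restricting $f$ to a subspace cannot increase $\max_\ell t(f,\ell)$.

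\begin{lemma}\label{lem ovoid}
(1) Let $K$ be an extension of $\F_q$ of size $Q$, with trace $\Tr:K\to\F_q$. Identify $K^2$ with the quadratic extension of $K$, and let $N:K^2\to K$ be the norm. For every nonzero $\mu\in K$ and every $\F_q$-linear form $\ell$ on $K^2\times K$, the sum
\[
\sum_{x\in K^2}\sum_{z\ne0}\chi\bigl(\Tr(\mu N(x)/z)-\ell(x,z)\bigr)
\]
is either $Q$ or $Q-Q^2$.

(2) Let $\kappa\ge1$ and $e=\lceil\kappa/3\rceil$. There are homogeneous functions $f_\mu$ on $\F_q^\kappa$, indexed by $\mu\in\F_{q^e}$, such that $f_\mu-f_{\mu'}=f_{\mu-\mu'}$ and $t(f_\mu,\ell)\le3q^e$ for all $\mu\ne0$ and all linear forms $\ell$.
\end{lemma}

\noindent\textbf{Proof}.
(1) Put $\psi=\chi\circ\Tr$ and write $\ell(x,z)=\Tr(u\cdot x+cz)$ with $u\in K^2$ and $c\in K$. After substituting $x=zy$, the sum is
\[
\sum_{y\in K^2}\sum_{z\ne0}\psi\bigl(z(\mu N(y)-u\cdot y-c)\bigr)=Q\cdot\#\{y:\mu N(y)-u\cdot y=c\}-Q^2.
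\]
The polar form $yy_0^Q+y^Qy_0$ of $N$ is nondegenerate in every characteristic. So a translation of $y$ turns the equation into $N(y)=c'$ for some $c'\in K$. This has one solution if $c'=0$ and $Q+1$ solutions otherwise.

(2) Take $Q=q^e$. For $x=(x_1,x_2)\in K^2$ and $z\in K$, define
\[
\phi(x,z)=\begin{cases}N(x)/z,&z\ne0,\\ x_1^2/x_2,&z=0,\ x_2\ne0,\\ 0,&z=x_2=0,\end{cases}
\qquad f_\mu=\Tr(\mu\phi).
\]
These functions are homogeneous and are additive in $\mu$. For $\mu\ne0$, split the sum (\ref{charsum}) for $t(f_\mu,\ell)$ according to the three cases. The first part is at most $Q$ by (1). Substituting $x_1=yx_2$ shows that the second part is
\[
Q\cdot\#\{y\in K:\mu y^2-u_1y-u_2=0\}-Q\le Q.
\]
The third part is at most $Q-1$. Finally, restrict the functions to a $\kappa$-dimensional subspace and apply (\ref{average}). \hfill$\Box$

\pf{Proof of Theorem \ref{th cover}}
By (\ref{charsum}), the number $s$ in the theorem is $\min_f\max_\ell t(f,\ell)$. Let $f$ attain the minimum, and write $t(\ell)=t(f,\ell)$. Orthogonality of characters gives
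\[
\sum_\ell t(\ell)=0,\qquad\sum_\ell t(\ell)^2=n(n-1).
\]
Hence $s>0$, and $p(\ell)=(s-t(\ell))/(ns)$ is a probability distribution on the linear forms. For $v\ne0$,
\[
\sum_\ell p(\ell)\chi(\ell(v))=-\frac{\chi(f(v))}{s}.
\]
Since $q\ge3$, we can choose $\alpha\in\F_q\setminus\{0,1\}$. Let $\ell_1,\ell_2$ be independent with distribution $p$, and put $\ell_3=\alpha\ell_1+(1-\alpha)\ell_2$. By homogeneity, for $v\ne0$,
\[
\mathbb{E}\,\chi(\ell_3(v))=\frac{\chi(f(\alpha v))\,\chi(f((1-\alpha)v))}{s^2}=\frac{\chi(f(v))}{s^2}.
\]
Fourier inversion now gives
\[
\Pr(\ell_3=\ell)=\frac1n\left(1+\frac{t(\ell)}{s^2}\right).
\]
Probabilities are nonnegative, so $-s^2\le t(\ell)\le s$ for every $\ell$. Therefore
\[
0\le\frac1n\sum_\ell(s-t(\ell))(t(\ell)+s^2)=s^3-(n-1),
\]
which is the lower bound.

For the upper bound, let $K=\F_{q^j}$. On $K^2\times K$, put $f(x,z)=\Tr(N(x)/z)$ for $z\ne0$. On the subspace $z=0$, let $f$ be a function $f_\mu$ with $\mu\ne0$ from Lemma \ref{lem ovoid}(2), taking $\kappa=2j$. Then $f$ is homogeneous, and the two parts of the lemma give $t(f,\ell)\le q^j+3q^{\lceil2j/3\rceil}$ for every $\ell$. Restrict $f$ to a $k$-dimensional subspace and apply (\ref{average}). \hfill$\Box$

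\pf{Proof of Proposition \ref{prop frames}}
(1) Let $K=\F_{3^j}$, and let $Z\subseteq K$ be an $\F_3$-subspace of dimension $k-2j\le j$. Identify $\F_3^k$ with $V=K^2\times Z$. The base columns are those in $W=K^2\times\{0\}$. On $V\setminus W$, put $g(x,z)=\Tr(N(x)/z)$. Take the $n$ runs $g+\ell$, where $\ell$ is a linear form on $V$, and group them by the restriction $\ell|_W$.

Within a group, $\ell(v)$ is equidistributed for each $v\notin W$. So each group is U-type. By (\ref{charsum}),
\[
t'(g+\ell,g+\ell')=\sum_{v\in V\setminus W}\chi(\ell(v)-\ell'(v))=n[\ell=\ell']-9^j\,[\ell|_W=\ell'|_W].
\]
By (\ref{average}), $t'(g+\ell,\ell')$ is a mean of sums from Lemma \ref{lem ovoid}(1). Hence it is at most $3^j$.

(2) For fixed $u$, each column (\ref{columns}) is uniformly distributed as $a$ varies, and two such columns with different $\ell$ are jointly uniform. In particular, each main column is independent of every function of $u$. If two main columns have the same $\ell$, their difference $F(u-w)-F(u-w')$ is a nonconstant affine function of $u$, because $F$ is nondegenerate. So they too are jointly uniform. Any two base columns are linearly independent forms. Thus $\bA_{k,j}$ has strength two, and it is uniform by Proposition \ref{prop basic}.

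For two of its runs, $t$ equals $n[(u,a)=(u',a')]-1$ on all columns and $9^j[u=u']-1$ on the base columns. Hence
\begin{equation}\label{mainrows}
t'((u,a),(u',a'))=n[(u,a)=(u',a')]-9^j[u=u'].
\end{equation}
We have $\sum_u\omega^{F(u)}=(\sqrt{-3})^2\,3^{j-1}=-3^j$. Let $\gamma:U\to A$ be an affine map. Completing the square shows that, for each main column $(\ell,w)$, there is a level $y_\gamma(\ell,w)$ with
\[
\sum_{u\in U}\omega^{\ell(\gamma(u))+F(u-w)}=-3^j\,\omega^{y_\gamma(\ell,w)}.
\]
This defines a run $y_\gamma$ on the main columns. On these columns,
\begin{equation}\label{ygamma}
\Phi(y_\gamma)=-3^{-j}\sum_{u\in U}\Phi(u,\gamma(u)),
\end{equation}
where $\Phi(u,a)$ denotes the vector of the initial run indexed by $(u,a)$. Combining (\ref{mainrows}) and (\ref{ygamma}) gives
\begin{align}
t'(y_\gamma,(u,a))&=3^j-3^{-j}n\,[a=\gamma(u)]\le3^j,\label{cross}\\
t'(y_\gamma,y_{\gamma'})&=9^{-j}n\cdot\#\{u:\gamma(u)=\gamma'(u)\}-9^j.\label{within}
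\end{align}
The graphs of the maps $\gamma+\beta$, $\beta\in A$, partition $U\times A$. By (\ref{ygamma}), the vectors $\Phi(y_{\gamma+\beta})$ sum to zero, so these $3^{k-2j}$ runs form a U-type array.

Now suppose that $k\le4j$. Identify $U$ with $\F_{9^j}$, and fix a linear surjection $\pi:U\to A$. Use the maps $\gamma(u)=\pi(\alpha u)+\beta$, with $\alpha\in U$ and $\beta\in A$, grouped by $\alpha$. Two maps in the same group agree nowhere. Two maps in different groups agree at $|U|/|A|=81^j/n$ points. By (\ref{within}), the corresponding values of $t'$ are $-9^j$ and $0$. \hfill$\Box$

\pf{Proof of Proposition \ref{prop algorithm}}
If $n_1=n$, then $b=1$. If $j\ge4$, then $e\ge3$ and $b\le2(k-2j)\le4j\le6e<3^e$. So Step 2 is possible.

Since $h_\nu\mid G$ and $G\mid9^j$, each list in Step 3 splits into whole segments, and all copies of one entry lie in the same segment. There are $n_1/G\le9^j$ segments, so Step 4 is possible. The main columns of $\bd_1$ are balanced because each group is U-type. The base columns are balanced because each list consists of copies of a translate of $\bR_{2j}$.

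It remains to add the values of $t$ on the main and base columns.
\begin{itemize}
\item For two runs in the same segment, the main columns give $-9^j$ and the base columns give at most $9^j-1$.
\item For two runs in different segments, the main columns give $0$. The base columns give $-1$ if the runs come from the same list. Otherwise they give $t(f_\mu+\ell,f_{\mu'}+\ell')=t(f_{\mu-\mu'},\ell'-\ell)\le E$.
\item For a run of $\bd_1$ and a run of $\bd_0$, the main columns give at most $3^j$ and the base columns give at most $E$.
\end{itemize}

In Step 5, two given rows agree in each column independently, with probability less than $1/2$. By Hoeffding's inequality, they exceed the stated limit with probability at most $n^{-2}$. There are fewer than $n^2/2$ pairs, so each draw succeeds with probability greater than $1/2$. \hfill$\Box$

\pf{Proof of Theorem \ref{th regular}}
(1) By Theorem \ref{th cover}, every follow-up run has at least $(m+(n-1)^{1/3})/3$ coincidences with some run of $\bR_k$. Apply Proposition \ref{prop basic}(2).

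(2) By Proposition \ref{prop algorithm}, the output of Algorithm 1 satisfies
\[
\lambda_{\max}(D)\le\frac{m+E}3+\max\left(3^{j-1},\ \frac r2+\sqrt{r\ln n}\right).
\]
Proposition \ref{prop basic}(2) then gives
\begin{equation}\label{upper}
\Gamma(D)\le\left(3^{j-1}-\frac r2\right)_++\frac E3+\sqrt{r\ln n}+\log_\theta(3n^2)+\frac{2n}{n_1}.
\end{equation}
For $k\ge10$ and $j=\lceil k/3\rceil$, we have $j\ge4$ and $2j<k\le3j$. So Proposition \ref{prop frames}(1) supplies the frame. The last four terms of (\ref{upper}) are $O(n^{2/9})$. If $3\mid k$, then $3^j=n^{1/3}$, and part (1) together with $\Gamma^*\ge0$ gives the matching lower bound. \hfill$\Box$

\pf{Proof of Theorem \ref{th any}}
(1) Let $a_1,\dots,a_n$ be the runs of $\bd_0$, and let $x_1,\dots,x_{n_1}$ be those of $\bd_1$. Let $s$ be the largest of the numbers $t(x_l,a_i)$ and $t(x_l,x_{l'})$ with $l\ne l'$. Then $s\ge0$ by (\ref{moments}), and $\lambda_{\max}(D)\ge(m+s)/3$. By Proposition \ref{prop basic}(2), it suffices to prove $s\ge n^{1/4}-3$. We may assume that $s\le n^{1/4}$.

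Put $p_{li}=s-t(x_l,a_i)$. Coincidence numbers are nonnegative, so $0\le p_{li}\le m+s$. The balance of $\bd_1$ and (\ref{moments}) give
\begin{equation}\label{pmatrix}
\sum_l p_{li}=n_1s,\qquad\sum_i p_{li}p_{l'i}=n\bigl(s^2+t(x_l,x_{l'})\bigr).
\end{equation}
Take $l=l'$ and sum over $l$. Since $t(x_l,x_l)=n-1$, some index $i$ has $\sum_lp_{li}^2\ge n_1(n-1)$. For this $i$, let $P\ge P'$ be the two largest of the numbers $p_{li}$. By (\ref{pmatrix}) and nonnegativity,
\begin{equation}\label{twolargest}
n_1(n-1)\le P^2+P'n_1s,\qquad PP'\le n(s^2+s)\le2n^{3/2}.
\end{equation}

Suppose that $P>n^{7/8}$. Then $P's\le2n^{7/8}$, and so
\[
n_1(n-1-2n^{7/8})\le(m+s)^2=\left(\tfrac14+o(1)\right)n^2.
\]
For large $n$, this contradicts $n_1\ge(1/4+\varepsilon)n$.

Hence $P\le n^{7/8}$, and $P^2/n_1\le4n^{3/4}$. Also $P'\le\sqrt{PP'}\le\sqrt n\,(s+1/2)$. The first inequality in (\ref{twolargest}) now yields
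\[
n-1\le4n^{3/4}+\sqrt n\,(s+1/4)^2.
\]
Thus $(s+1/4)^2\ge\sqrt n-4n^{1/4}-1$, which gives $s\ge n^{1/4}-3$ for large $n$.

(2) For $k\ge13$ and $j=\lceil k/4\rceil$, we have $j\ge4$ and $2j<k\le4j$. Apply (\ref{upper}) with the frame from Proposition \ref{prop frames}(2). Its last four terms are now $O(n^{1/6})$. If $4\mid k$, then $3^j=n^{1/4}$, and part (1) together with $\Gamma^*\ge0$ gives the matching lower bound. \hfill$\Box$

\pf{Proof of Proposition \ref{prop ninth}}
Take $j=1$ in the proof of Proposition \ref{prop frames}(2), and use the $n/9$ constant maps $\gamma$. The runs $y_\gamma$ form a U-type array on the main columns. Fill the four base columns in any balanced way. These columns contribute at most $8$ to any value of $t$.

By (\ref{cross}), a follow-up run and an initial run have $t\le11$. So they have at most $m/3+11/3$ coincidences, and their Hamming distance is at least $3^{k-1}-4$. By (\ref{within}), two follow-up runs have $t\le-1$. Since $(n-1)/(n_1-1)\le13$, they have at most $\varphi+4$ coincidences. Comparison with (\ref{L}) gives $S(D)\le\theta^4L$. \hfill$\Box$

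\end{document}
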